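\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{question}{Question}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}

\title{Short proofs of a counterexample and a deviation bound for stochastic Ces\`{a}ro means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bibaut, Luedtke and van der Laan showed that averaging a bounded random sequence can destroy its rate of convergence in probability, whereas exponential tail bounds on the terms yield one for the average. We give short elementary proofs of both results. The first is a telescoping sum, with no limit theorem or concentration inequality. The second is a single finite union bound. Both proofs give more than the original statements: one counterexample works for all rates and on every sample path, and the polynomial prefactor in the tail bound becomes a constant.
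\end{abstract}

\section{Introduction}

For real numbers $(x_n)_{n\ge1}$ and $\beta\in[0,1)$, it is classical that
\begin{equation}
n^\beta x_n\to0\quad\implies\quad n^{\beta}\,\frac1n\sum_{k=1}^n x_k\to0. \label{eq:deterministic}
\end{equation}
\citet{BLvdL} studied analogues of \eqref{eq:deterministic} for random variables $(X_n)_{n\ge1}$ and their Ces\`{a}ro means $\bar X_n:=n^{-1}\sum_{k=1}^nX_k$. The analogues for almost sure convergence and convergence in mean follow at once by applying \eqref{eq:deterministic} to a sample path or to $E(|X_n|)$. The two main results of their paper concern the following questions.

\begin{question}\label{q:prob}
If a uniformly bounded sequence is $o_p(n^{-\beta})$, must its Ces\`{a}ro mean be at least $O_p(n^{-\beta})$?
\end{question}

\begin{question}\label{q:exp}
Do exponential tail bounds pass from the terms to their Ces\`{a}ro mean, whatever the dependence between the terms?
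\end{question}

Their Proposition~1 gives a negative answer to the first, and their Proposition~4 a positive answer to the second. We reprove both from first principles. The original proofs are the only earlier ones that we know of.

For Question~\ref{q:prob}, \citet{BLvdL} arrange independent Bernoulli variables in dyadic blocks, estimate third moments, and apply the Berry--Esseen theorem along a subsequence. They credit part of the idea to \citet{pinelis}, whose answer we know only through their acknowledgement. We instead prescribe the partial sums to within one, so that there are no fluctuations to estimate. The rounding scheme that does this is systematic sampling with unequal probabilities \citep{madow,hartleyrao}. It can also be viewed as the textbook ``typewriter'' sequence wrapped around a circle. Our contribution is only to apply it to this question.

For Question~\ref{q:exp}, they first prove a lemma that controls infinitely many terms at once, by comparing a series with an incomplete gamma integral and bounding that integral by induction. They then combine probability bounds for three ranges of indices. We need neither the lemma nor the three bounds, because we choose thresholds at which all $n$ terms have the same tail bound. Bounding a sum by a union bound is standard; see \citet{louarttan} for finer tools under arbitrary dependence. We borrow the cutoff $n^\alpha$ from \citet{BLvdL}, but use it only to estimate a deterministic sum.

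Section~\ref{sec:motivation} recalls why these questions arise. Section~\ref{sec:counterexample} treats Question~\ref{q:prob} and Section~\ref{sec:exponential} treats Question~\ref{q:exp}. Throughout, $\log$ is the natural logarithm. We will use the fact that, for $a\in[0,1)$ and any real $z\ge1$,
\begin{equation}
\sum_{1\le k\le z}k^{-a}\le\int_0^z x^{-a}\,dx=\frac{z^{1-a}}{1-a}. \label{eq:powersum}
\end{equation}

\section{A motivating example}\label{sec:motivation}

The following setting is adapted from \citet[Section~2.1]{BLvdL}. Let $Z_1,Z_2,\ldots$ be i.i.d., let $\widehat f_k$ be a predictor fitted to $Z_1,\ldots,Z_k$, and let $\ell$ be a bounded loss with risk $R(f):=E\{\ell(f)(Z_1)\}$ and optimal risk $R^*$. The average of the losses incurred online estimates $R^*$ with error
\[
\frac1n\sum_{k=1}^n\bigl\{\ell(\widehat f_{k-1})(Z_k)-R(\widehat f_{k-1})\bigr\}+\bar X_n,
\qquad X_k:=R(\widehat f_{k-1})-R^*.
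\]
The first term averages bounded martingale differences, and so is $O_p(n^{-1/2})$. One would like to deduce from guarantees on the individual predictors that the second term is of smaller order.

\section{A bounded sequence whose Ces\`{a}ro mean loses every polynomial rate}\label{sec:counterexample}

Proposition~1 of \citet{BLvdL} states that, for each $\beta\in(0,1)$ and $b>0$, there is a sequence with $|X_n|\le b$ and $n^\beta X_n=o_p(1)$ for which $(n^\beta\bar X_n)_{n\ge1}$ is not uniformly tight.\footnote{Condition (1) of that proposition is printed as $n^\beta\bar X_n=o_p(1)$, which would contradict its conclusion. The surrounding text and the proof show that $n^\beta X_n=o_p(1)$ is meant.} This is implied by the next result.

\begin{proposition}\label{prop:counterexample}
Let $b>0$. There are $\{0,b\}$-valued random variables $(X_n)_{n\ge1}$ such that, for every $\beta\in(0,1)$, $n^\beta X_n\overset{p}{\to}0$, while $n^\beta\bar X_n\to\infty$ on every sample path. In particular, $(n^\beta\bar X_n)_{n\ge1}$ is not uniformly tight.
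\end{proposition}

\begin{proof}
By scaling, take $b=1$. Put $p_n:=1/(1+\log n)$, $s_0:=0$ and $s_n:=p_1+\cdots+p_n$. With $U$ uniform on $[0,1)$, define
\[
X_n:=\lfloor s_n+U\rfloor-\lfloor s_{n-1}+U\rfloor .
\]
As $0<p_n\le1$, we have $X_n\in\{0,1\}$. As $E(\lfloor s+U\rfloor)=s$ for all real $s$, we have $\pr(X_n\ne0)=E(X_n)=p_n\to0$, and so $n^\beta X_n\overset{p}{\to}0$. The partial sums telescope to $n\bar X_n=\lfloor s_n+U\rfloor>np_n-1$, whence
\[
n^\beta\bar X_n>\frac{n^\beta}{1+\log n}-1\to\infty. \qedhere
\]
\end{proof}

\begin{remark}
The original example has independent terms, although the original statement does not require this. To keep that feature, take independent $X_n\sim\mathrm{Bernoulli}(p_n)$. Then $n\bar X_n$ has mean $s_n\ge np_n$ and variance at most $s_n$, so Chebyshev's inequality gives $\pr(\bar X_n\le p_n/2)\le4/s_n\to0$. Hence $n^\beta\bar X_n\to\infty$ in probability.
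\end{remark}

\section{Exponential deviation bounds from one union bound}\label{sec:exponential}

The next result has the same hypotheses, threshold and exponent as Proposition~4 of \citet{BLvdL}. Their prefactor is $C_4n^\alpha$ in place of $C_4$, so their bound follows from ours.

\begin{proposition}\label{prop:exponential}
Let $C_0\ge0$, $C_1,C_2>0$, $\beta\in(0,1)$ and $\gamma\in(0,1/\beta)$. Assume that the random variables $(X_k)_{k\ge1}$ satisfy
\begin{equation}
\pr\bigl(X_k\ge C_0k^{-\beta}+x\bigr)\le C_1\exp(-C_2kx^\gamma)\qquad\text{for all $k\ge1$ and $x>0$.} \label{eq:hyp}
\end{equation}
Fix $\delta\in(\beta,\min\{\gamma^{-1},1\})$ and set $\alpha:=\gamma(1-\delta)/\{\gamma(1-\delta)+(1-\gamma\delta)\}$. Then, for all $n\ge1$ and $y\ge1$,
\begin{equation}
\pr\left(\bar X_n\ge\frac{C_0}{1-\beta}n^{-\beta}+\frac{3}{1-\delta}n^{-\delta}y\right)\le C_4\exp\bigl\{-C_2n^{\alpha(1-\gamma\delta)}y^\gamma\bigr\}, \label{eq:main}
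\end{equation}
where $C_4<\infty$ depends only on $C_1$, $C_2$, $\gamma$ and $\delta$.
\end{proposition}

\begin{proof}
Let $t>0$ and $H_n:=\sum_{k=1}^nk^{-1/\gamma}$. By \eqref{eq:hyp}, each of the $n$ inequalities $X_k<C_0k^{-\beta}+tk^{-1/\gamma}$, $k\le n$, fails with probability at most $C_1\exp(-C_2t^\gamma)$. When none fails, we may average them and use \eqref{eq:powersum}. Thus
\begin{equation}
\pr\left(\bar X_n\ge\frac{C_0}{1-\beta}n^{-\beta}+\frac{tH_n}{n}\right)\le C_1n\exp(-C_2t^\gamma). \label{eq:union}
\end{equation}

It remains to choose $t$. Put $u:=1-\delta>0$, $v:=\gamma^{-1}-\delta>0$ and $m:=n^\alpha$, which need not be an integer. Then $\alpha=u/(u+v)$, so $m^u=m^{-v}n^u$. Since $k^{-1/\gamma}=k^{-v}k^{-\delta}$, \eqref{eq:powersum} gives
\[
H_n\le\sum_{1\le k\le m}k^{-\delta}+m^{-v}\sum_{m<k\le n}k^{-\delta}\le\frac{m^u+m^{-v}n^u}{u}=\frac{2m^{-v}n^{1-\delta}}{1-\delta}.
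\]
Take $t:=\tfrac32m^vy$, so that $tH_n/n\le3n^{-\delta}y/(1-\delta)$. Write $\theta:=\alpha(1-\gamma\delta)>0$ and $c:=(3/2)^\gamma-1>0$. As $y\ge1$, we have $t^\gamma=(1+c)n^\theta y^\gamma\ge n^\theta y^\gamma+cn^\theta$. Hence \eqref{eq:union} yields \eqref{eq:main} with
\[
C_4:=C_1\sup_{n\ge1}\,n\exp(-cC_2n^\theta)<\infty. \qedhere
\]
\end{proof}

In applications, it can be more convenient to use \eqref{eq:union} directly.

\begin{example}
Suppose that \eqref{eq:hyp} holds with $\gamma=C_1=1$. This is the form of the excess risk bound for empirical risk minimizers in \citet[Example~2]{BLvdL}. Here $H_n\le1+\log n$, so \eqref{eq:union} shows that, for any $\eta\in(0,1)$, with probability at least $1-\eta$,
\[
\bar X_n<\frac{C_0}{1-\beta}n^{-\beta}+\frac{(1+\log n)\log(n/\eta)}{C_2n}.
\]
If the excess risks in Section~\ref{sec:motivation} satisfy such a bound with $\beta>1/2$, their average is therefore $o_p(n^{-1/2})$.
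\end{example}

\begin{remark}
The scale $H_n/n$ in \eqref{eq:union} is attained. Let $W\ge0$ satisfy $\pr(W\ge t)=\min(C_1,1)\exp(-C_2t^\gamma)$ for $t>0$, and let $X_k:=C_0k^{-\beta}+k^{-1/\gamma}W$. Then \eqref{eq:hyp} holds, and $\bar X_n-C_0n^{-1}\sum_{k=1}^nk^{-\beta}$ equals $WH_n/n$.
\end{remark}

\end{document}
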